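# The Infinite-Width Feature-Learning Limit of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous descriptions of feature learning in wide deep networks assume an activation with a continuous derivative, which excludes the ReLU. We study ReLU networks in the maximal update parametrization (μP), trained for a fixed number of gradient steps. For two or more hidden layers, we prove that training converges almost surely to a deterministic limit as the width $n$ grows, for every learning rate. The Onsager terms of this limit contain surface integrals over the jumps of backpropagation. If no loss derivative vanishes exactly in the limit, the outputs fluctuate at scale exactly $n^{-1/2}$ and are asymptotically Gaussian. The depth condition is necessary: with one hidden layer, four steps on the square loss can leave the output random at infinite width. We apply the theory to learning-rate transfer and to non-Gaussian initializations.

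## 1 Introduction

A multilayer perceptron with $L$ hidden layers of width $n$ maps $x\in\mathbb R^d$ to
$$
f(x)=\tfrac1n v^\top\phi(h^L),\qquad h^1=W^1x,\qquad h^\ell=W^\ell\phi(h^{\ell-1})\quad(2\le\ell\le L).\tag{1}
$$
Yang and Hu [1] identified the scaling of the learning rates, called μP, under which every layer learns features as $n\to\infty$. They showed that training then follows a deterministic recursion, which we call State Evolution (SE). This limit underlies the practice of tuning a small network and reusing its learning rate on a large one [2].

The proof in [1] requires $\phi'$ to be pseudo-Lipschitz, so it covers smoothed versions of the ReLU $\phi(h)=\max(h,0)$ but not the ReLU itself. Recent quantitative treatments also exclude it [7, 8]. This paper settles whether the limit holds for ReLU networks.

The difficulty is the *gate* $\mathbf 1\{h>0\}$ in the backward pass. After one step, $h$ depends on scalars computed from the whole network, such as the loss derivative, and these fluctuate. If the limit law of $h$ has an atom at zero, a vanishing fluctuation decides a positive fraction of the gates. Training can create such atoms. Even without them, a perturbation of size $\varepsilon$ can flip a fraction $\varepsilon$ of the gates and move the gradient by $\sqrt\varepsilon$. A direct perturbation bound therefore loses a square root at every step.

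**Main contributions.**

- First, for $L\ge2$ we prove that SE holds for every learning rate, every continuously differentiable loss, and every sequence of batches in which no two inputs of one batch are parallel (Theorem 2). The key step is that adjacent layers keep supplying each other with fresh Gaussian randomness, so atoms never form (Proposition 1).
- Second, when no limiting loss derivative vanishes, we prove an $n^{-1/2}$ error bound and a central limit theorem for outputs and kernels (Theorem 3). We avoid the square-root loss by passing to coordinates in which the jump surfaces do not move.
- Finally, we show that no deterministic limit need exist for $L=1$ (Theorem 1).

**Related work.** The recursion is due to [1], and it also appears as the dynamical mean-field theory of [4]. The master theorem of [3] allows discontinuous nonlinearities that are fixed in advance. Its versions with data-dependent scalars require continuity in those scalars, which a gate lacks. Convergence rates are known for forward passes [6] and for training with regular activations [7, 8]. Finite-width fluctuations were derived non-rigorously in [5]. For one hidden ReLU layer, [12] studies population gradient flow under regularity assumptions on the data. Learning-rate transfer was proved for linear networks in [10].

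Chen, Yang, Zhao and Gu [9] use Gaussian innovations to show that μP features stay linearly independent, for a class of smooth activations. Proposition 1 is a counterpart for the ReLU. Its first-layer step extends the kink argument used at initialization in [19].

Jump terms in Stein's lemma appear in [13]. They were used to correct Onsager terms by Ranasinghe, Takahashi and de Abreu [14] for scalar denoisers, and by Liu, Adhikari and Pandit [15] for multivariate proximal maps. We use the surface-integral form of [15]. We also use Gaussian conditioning [16, 17], in the orthonormalized form of [18].

**Organization of the paper.** Section 2 fixes notation. Section 3 describes training and its SE. Section 4 gives two examples, including the failure at $L=1$. Section 5 states the main results, and Section 6 proves them.

## 2 Preliminaries

### 2.1 Notation

**Vectors and weights.** From now on $\phi(h)=h_+=\max(h,0)$. Scalar functions and products act on vectors entrywise. For $p,q\in\mathbb R^n$, put $\langle p,q\rangle=p^\top q/n$ and $|p|_n=\langle p,p\rangle^{1/2}$. On spaces of fixed dimension we use the Euclidean $x\cdot x'$ and $|x|$. For weights $\Theta=(W^1,\dots,W^L,v)$, put
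$$
\|\Theta\|=n^{-1/2}\|W^1\|_F+\sum_{\ell=2}^L\|W^\ell\|_{\rm op}+|v|_n .
$$

**Probability.** $\mathcal W_2$ is the quadratic Wasserstein distance, and $\mathbb P_n$ denotes an average over the $n$ neurons of a layer. Constants $c,C>0$ may depend on everything except $n$. Almost sure statements hold under any coupling of the different widths.

### 2.2 Piecewise affine functions

**Definition 1.** A function $F:\mathbb R^m\to\mathbb R$ is *piecewise affine* if it is affine on each open cell of some finite arrangement of hyperplanes. Let $J_F$ be the union of the hyperplanes. At a point of $J_F$ lying on only one of them, let $\mathbf n$ be a unit normal. The *jump* $[F]$ is the limit of $F$ from the side into which $\mathbf n$ points, minus the limit from the other side.

## 3 Training in the Maximal Update Parametrization

### 3.1 The algorithm

All initial weights are independent. The entries of $W_0^1$ and $v_0$ are $\mathcal N(0,1)$, and those of $W_0^2,\dots,W_0^L$ are $\mathcal N(0,1/n)$.

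Fix disjoint finite sets of samples $B_0,\dots,B_T$. Sample $i\in B_t$ has step $t(i)=t$ and input $x_i$. An input may recur in different batches, so full-batch, mini-batch and one-pass training are all included. The last batch $B_T$ holds test inputs. We order the samples by step, and arbitrarily within a batch. Write $j\prec i$ if $t(j)<t(i)$, and $j\preceq i$ if $t(j)\le t(i)$.

Each training sample has a function $\psi_i:\mathbb R\to\mathbb R$. Gradient descent with loss $\mathcal L_i$ and learning rate $\eta_t$ is the case $\psi_i=-\eta_t\mathcal L_i'$.

For $i\in B_t$, let $h_i^\ell$, $a_i^\ell=\phi(h_i^\ell)$ and $f_i$ be given by (1) at input $x_i$ and weights $\Theta_t$. If $t<T$, put $\chi_i=\psi_i(f_i)$ and backpropagate:
$$
u_i^L=v_t,\qquad g_i^\ell=\mathbf 1\{h_i^\ell>0\}\,u_i^\ell,\qquad u_i^{\ell-1}=(W_t^\ell)^\top g_i^\ell .\tag{2}
$$
The μP update is
$$
W^1_{t+1}=W^1_t+\sum_{j\in B_t}\chi_jg_j^1x_j^\top,\qquad
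W^\ell_{t+1}=W^\ell_t+\frac1n\sum_{j\in B_t}\chi_jg_j^\ell(a_j^{\ell-1})^\top,\qquad
v_{t+1}=v_t+\sum_{j\in B_t}\chi_ja_j^L,\tag{3}
$$
where $2\le\ell\le L$. Define the kernels $K^\ell_{ij}=\langle a_i^\ell,a_j^\ell\rangle$ and $Q^\ell_{ij}=\langle g_i^\ell,g_j^\ell\rangle$. Summing (3) gives, at the two ends of the network,
$$
h_i^1=W_0^1x_i+\sum_{j\prec i}\chi_j(x_i\cdot x_j)\,g_j^1,\qquad
u_i^L=v_0+\sum_{j\prec i}\chi_ja_j^L,\tag{4}
$$
and, for $2\le\ell\le L$,
$$
h_i^\ell=W_0^\ell a_i^{\ell-1}+\sum_{j\prec i}\chi_jK_{ij}^{\ell-1}g_j^\ell,\qquad
u_i^{\ell-1}=(W_0^\ell)^\top g_i^\ell+\sum_{j\prec i}\chi_jQ^\ell_{ij}a_j^{\ell-1}.\tag{5}
$$

### 3.2 State Evolution

SE replaces the vectors $h,a,u,g$ by real random variables $H,A,U,G$. It replaces scalars by deterministic limits, written with a bar.

Layer $\ell$ carries two centered Gaussian families, $Z^\ell=(Z_i^\ell)$ with covariance $\bar K^{\ell-1}$ and $Y^\ell=(Y_i^\ell)$ with covariance $\bar Q^{\ell+1}$. All $2L$ families are independent. At the two ends, put
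$$
\bar K^0_{ij}=x_i\cdot x_j,\qquad \bar Q^{L+1}_{ij}=1,\qquad R^0=S^{L+1}=0 .
$$
Thus $Z_i^1=w\cdot x_i$ and $Y_i^L=V$, where $w\sim\mathcal N(0,I_d)$ and $V\sim\mathcal N(0,1)$. Step $t$ has three parts.

**Forward pass.** For $\ell=1,\dots,L$ and $i\in B_t$, put
$$
H_i^\ell=Z_i^\ell+\sum_{j\prec i}\big(R^{\ell-1}_{ij}+\bar\chi_j\bar K^{\ell-1}_{ij}\big)G_j^\ell,\qquad
A_i^\ell=\phi(H_i^\ell),\qquad \bar K^\ell_{ij}=\mathbb E[A_i^\ell A_j^\ell].\tag{6}
$$
If $\ell<L$, define the Onsager coefficients $R^\ell_{ij}$ by
$$
\sum_{j\prec i}R^\ell_{ij}\bar Q^{\ell+1}_{jk}=\mathbb E[A_i^\ell Y_k^\ell]\qquad(k\prec i).\tag{7}
$$

**Output.** Put $\bar f_i=\mathbb E[(V+\sum_{j\prec i}\bar\chi_jA_j^L)A_i^L]$. If $t=T$, stop. Otherwise put $\bar\chi_i=\psi_i(\bar f_i)$. A training sample with $\bar\chi_i=0$ is called *idle*, and is omitted from all later parts of the recursion.

**Backward pass.** For $\ell=L,\dots,1$ and non-idle $i\in B_t$, put
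$$
U_i^\ell=Y_i^\ell+\sum_{j\preceq i}S^{\ell+1}_{ij}A_j^\ell+\sum_{j\prec i}\bar\chi_j\bar Q^{\ell+1}_{ij}A_j^\ell,\qquad
G_i^\ell=\mathbf 1\{H_i^\ell>0\}U_i^\ell,\qquad \bar Q_{ij}^\ell=\mathbb E[G_i^\ell G_j^\ell].\tag{8}
$$
If $\ell>1$, define the Onsager coefficients $S^\ell_{ij}$ by
$$
\sum_{j\preceq i}S^\ell_{ij}\bar K^{\ell-1}_{jk}=\mathbb E[G_i^\ell Z_k^\ell]\qquad(k\preceq i).\tag{9}
$$

Proposition 1 shows that (7) and (9) have unique solutions. Note that the forward variables of a sample do not depend on which other samples share its batch.

### 3.3 The jump part of the Onsager terms

For a smooth activation, Stein's lemma turns (7) and (9) into $R_{ij}=\mathbb E[\partial A_i/\partial Y_j]$ and $S_{ij}=\mathbb E[\partial G_i/\partial Z_j]$. For the ReLU, these derivatives must be read as distributions.

**Lemma 1 (Stein's lemma with jumps).** *Let $N\sim\mathcal N(0,\Sigma)$ have density $p$, where $\Sigma$ is positive definite. If $F$ is piecewise affine, then*
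$$
\Sigma^{-1}\mathbb E[NF(N)]=\mathbb E\nabla F(N)+\int_{J_F}[F]\,\mathbf n\,p\;d\mathcal H^{m-1}.
$$

*Proof.* The left side is $-\int F\nabla p$. Apply the divergence theorem on each cell. Gaussian decay removes the terms at infinity. The two cells adjacent to a face together contribute $[F]\mathbf n\,p$ on that face. ∎

This is the identity of [15], which is stated there for proximal maps. Once the gates are fixed, (6) and (8) are linear. Hence $A_i^\ell$ is piecewise affine in $Y^\ell$ for fixed $Z^\ell$, and $G_i^\ell$ is piecewise affine in $Z^\ell$ for fixed $Y^\ell$. Each Onsager coefficient is therefore an expected almost-everywhere derivative plus an expected surface integral.

For example, vary $Z_i^\ell$ alone, where $\ell\ge2$. Among the variables of step $t(i)$ and earlier, the only preactivation that moves is $H_i^\ell$. So $G_i^\ell$ has a single jump, of size $U_i^\ell$, and
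$$
S^\ell_{ii}=S^{\ell+1}_{ii}\,\mathbb P(H_i^\ell>0)+p_{H_i^\ell}(0)\,\mathbb E[U_i^\ell\mid H_i^\ell=0],\tag{10}
$$
where $p_{H_i^\ell}$ is the density of $H_i^\ell$. Automatic differentiation omits the last term and returns $S^\ell_{ii}=0$ in every layer.

## 4 Two Examples

### 4.1 The jump term does not vanish

Take $L=2$ and batches of size one, with orthonormal inputs $x_0,x_1$ and $\bar\chi_0=\chi$. Then $\bar K^1_{00}=\bar K^1_{11}=1/2$, $\bar K^1_{01}=\rho/2$ with $\rho=1/\pi$, and $R^1_{10}=0$. In layer 2,
$$
H_1=Z_1+\tfrac12\chi\rho V\mathbf 1\{Z_0>0\},\qquad U_1=V+\chi\phi(Z_0).
$$
Let $q$ be the density of $\mathcal N(0,(1-\rho^2)/2)$. Conditioning on $(Z_0,V)$ in (10) gives
$$
S^2_{11}=\mathbb E\Big[\big(V+\chi\phi(Z_0)\big)\,q\big(\rho Z_0+\tfrac12\chi\rho V\mathbf 1\{Z_0>0\}\big)\Big]
=\frac{1-2\rho^2}{2\pi\sqrt{1-\rho^2}}\;\chi+O(\chi^2).
$$
The jump term thus appears at first order in the learning rate.

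### 4.2 One hidden layer: the limit can be random

**Theorem 1 (Failure for one hidden layer).** *Let $L=1$, $d=2$ and $T=4$. Use batches of size one and the square loss with learning rate one, so that $\psi_t(f)=y_t-f$. Take the training pairs*
$$
(\mathbf e_1,\,1),\qquad\Big(\mathbf e_1,\,\frac1{2\pi}-\frac14\Big),\qquad\Big(\mathbf e_2,\,1+\frac{1-\sqrt2}{4\pi}\Big),\qquad(\mathbf e_1,\,1)
$$
*and the test input $\mathbf e_1$. There is $c>0$ such that, for every $\varepsilon>0$,*
$$
\liminf_n\mathbb P(f_4=0)\ge c,\qquad \liminf_n\mathbb P\big(|f_4-\tfrac3{16}|<\varepsilon\big)\ge c .
$$

The proof is in Appendix A. The first two steps bring three eighths of the neurons to within about $n^{-1/2}$ of the kink. Fluctuations of the loss derivatives then decide on which side they land.

## 5 Large-Width Limit of Deep ReLU Networks

We prove a robust form of convergence, which needs two definitions.

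**Definition 2 ($\delta$-run).** Let $\delta\in[0,1]$. A *$\delta$-run* starts from $\Theta_0$ and follows (1)–(3), with three freedoms.

1. The activation is any $\tilde\phi$ with $\sup|\tilde\phi-\phi|\le\delta$.
2. The gate is any $\gamma:\mathbb R\to[0,1]$ with $|\gamma(h)-\mathbf 1\{h>0\}|\le\delta$ whenever $|h|>\delta$.
3. The coefficient $\chi_j$ is any number with $|\chi_j-\psi_j(f_j)|\le\delta$, where $f_j$ is the run's own output.

These choices may depend on $\Theta_0$ arbitrarily.

Exact training is a $\delta$-run for every $\delta$, with any convention $\phi'(0)\in[0,1]$. For $\delta>0$, so is training with a sufficiently sharp softplus.

**Definition 3 ($\varepsilon$-accurate run).** Let $\nu_n^\ell$ be the empirical law, over the neurons of layer $\ell$, of $((h_i^\ell)_i,(u_j^\ell,g_j^\ell)_j)$. Here $j$ ranges over the non-idle training samples, and $i$ ranges over these and the test samples. Let $\nu^\ell$ be the law of the corresponding SE variables. A run is *$\varepsilon$-accurate* if $\mathcal W_2(\nu_n^\ell,\nu^\ell)\le\varepsilon$ for all $\ell$, and $|f_i-\bar f_i|\le\varepsilon$ for all samples, idle or not.

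### 5.1 Assumptions

**Assumption 1 (Depth, data and loss).** $L\ge2$. All inputs are nonzero, and no two inputs in the same batch are parallel. Each $\psi_i$ is continuous.

The condition on the inputs holds automatically if the first layer has a bias, encoded by a constant input coordinate, and the inputs within each batch are distinct.

**Assumption 2 (Needed only for the rate).** No sample is idle, and each $\psi_i$ is $C^1$ near $\bar f_i$.

With positive learning rates, this always holds for the logistic loss. For the square loss, it says that no limiting training residual is exactly zero.

### 5.2 Main results

**Theorem 2 (Infinite-width limit).** *Under Assumption 1, SE is well defined. For every $\varepsilon>0$ there is a deterministic $\delta>0$ such that, almost surely, for all large $n$, every $\delta$-run is $\varepsilon$-accurate. In particular, exact ReLU training satisfies $f_i\to\bar f_i$ and $\mathcal W_2(\nu^\ell_n,\nu^\ell)\to0$ almost surely.*

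**Theorem 3 (Rate and fluctuations).** *Let Assumptions 1 and 2 hold. For exact training, let $\Delta_n$ be the vector of all errors $f_i-\bar f_i$, $K^\ell_{ij}-\bar K^\ell_{ij}$ and $Q^\ell_{ij}-\bar Q^\ell_{ij}$. Then*
$$
\mathbb P\big(\sqrt n\,|\Delta_n|>z\big)\le Ce^{-cz}\qquad(0\le z\le\sqrt n).
$$
*Moreover, $\sqrt n\,\Delta_n$ converges in law to a centered Gaussian vector, in which every output has strictly positive variance.*

**Corollary 1 (Learning-rate transfer).** *Let Assumption 1 hold with $\psi_i=-\eta\mathcal L_i'$, where $\eta$ ranges over a compact set $E$. Then each $\bar f_i(\eta)$ is continuous on $E$, and almost surely*
$$
\sup_{\eta\in E}|f_i(\eta)-\bar f_i(\eta)|\to0 .
$$
*Consequently, suppose that $\eta_n\in E$ minimizes a fixed continuous function of the outputs at width $n$, up to $o(1)$. Then almost surely every limit point of $(\eta_n)$ minimizes the same function of the SE outputs.*

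**Corollary 2 (Non-Gaussian hidden weights).** *Theorem 2 holds, with the same SE, if the entries of $\sqrt n\,W_0^2,\dots,\sqrt n\,W_0^L$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.*

**Remark (Scope).** The depth, the data and the number of steps are fixed as $n\to\infty$, and we do not track how the constants depend on them. We claim no rate when some sample is idle.

## 6 Proofs of Theorems 2 and 3

We first show that SE is non-degenerate. We then write the finite network exactly as a family of i.i.d. neurons coupled through finitely many empirical moments, and show that the expected moments depend smoothly on this coupling. This gives Theorem 3. A deterministic stability lemma then gives Theorem 2.

We call a map on $\mathbb R^m$ *triangular* if its $k$th output is $c_ks_k+F_k(s_1,\dots,s_{k-1})$, with $c_k\ne0$ constant and $F_k$ measurable. Such a map is a bijection with a triangular inverse. By Fubini's theorem, it multiplies Lebesgue measure by a constant. No continuity of $F_k$ is needed.

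### 6.1 Non-degeneracy of State Evolution

**Proposition 1.** *Under Assumption 1, at every stage of SE the matrices $\bar K^1,\dots,\bar K^L$ and $\bar Q^2,\dots,\bar Q^L$ are positive definite. Moreover, $\mathbb P(H_i^\ell=0)=0$ for all $i$ and $\ell$.*

*Proof.* Assume that the claim holds before step $t$. Indices below range over $B_t$ and the non-idle samples of earlier steps.

**First layer.** Drop the superscript 1, and let $U=(U_j)_{t(j)<t}$. By (8), $U_j-Y_j$ is a function of $w$ and $(Y_k)_{k\prec j}$. The covariance $\bar Q^2$ of $(Y_j)_{t(j)<t}$ is positive definite by induction. This is where $L\ge2$ is used. So $(w,U)$ is a triangular image of a non-degenerate Gaussian vector, and has an everywhere positive density.

By (6), $H_i=w_{t(i)}\cdot x_i$, where
$$
w_0=w,\qquad w_{s+1}=w_s+\sum_{j\in B_s}\bar\chi_j\mathbf 1\{w_s\cdot x_j>0\}\,U_jx_j .
$$
For each of the finitely many gate patterns, $H_i$ is a linear form in $(w,U)$ whose coefficient on $w$ is $x_i\neq0$. Hence $\mathbb P(H_i=0)=0$.

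Suppose that $\sum_ic_i\phi(H_i)=0$ almost surely, with $c\neq0$. The identity then holds for Lebesgue-almost every $(w,U)$. It extends to every point at which all $H_i$ are nonzero, because the gates are locally constant there.

Put $\Psi_r(w)=\sum_{i\in B_r}c_i\phi(w\cdot x_i)$. Let $s$ be the first step containing a sample $j$ with $c_j\ne0$. Taking $U=0$ and using the continuity of the $\Psi_r$, we get
$$
\Psi_s(w)+\sum_{r>s}\Psi_r(w)=0\qquad\text{for all }w.\tag{11}
$$
If $s<t$, take instead $U_j=\lambda/\bar\chi_j$ and all other coordinates of $U$ zero. In the same way,
$$
\Psi_s(w)+\sum_{r>s}\Psi_r(w+\lambda x_j)=0\qquad\text{whenever }w\cdot x_j>0,\ \lambda\in\mathbb R .
$$
Together with (11), this gives $\Psi_s(w+\lambda x_j)=\Psi_s(w)$. Every line with direction $x_j$ meets the half-space $\{w\cdot x_j>0\}$, so $\Psi_s$ is constant on every such line. If $s=t$, the same conclusion follows directly from (11).

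The inputs in $B_s$ are pairwise non-parallel. So some $w\in x_j^\perp$ lies on no other hyperplane $x_i^\perp$ with $i\in B_s$. At $\lambda=0$, the slope of $\lambda\mapsto\Psi_s(w+\lambda x_j)$ jumps by $c_j|x_j|^2\neq0$. This is a contradiction, so $\bar K^1$ is positive definite.

**Forward pass.** Let $\ell\ge2$, and suppose that $\bar K^{\ell-1}$ is positive definite. For fixed $Y^\ell$, the map $Z^\ell\mapsto H^\ell$ is triangular. Therefore
$$
\text{given }Y^\ell,\text{ the vector }H^\ell\text{ has an everywhere positive density.}\tag{12}
$$
In particular, no $H_i^\ell$ has an atom, and the event
$$
E_i=\{H_i^\ell>0\text{ and }H_j^\ell<0\text{ for all }j\neq i\}
$$
has positive probability. On $E_i$, the only nonzero activation is $A_i^\ell$. Hence the $A_i^\ell$ are linearly independent, and $\bar K^\ell$ is positive definite.

**Backward pass.** Remove the idle samples of $B_t$, and descend from $\ell=L$ to $\ell=2$. We have $\operatorname{Var}Y_i^\ell=\bar Q^{\ell+1}_{ii}>0$, so $Y_i^\ell\ne0$ almost surely. On $E_i$, we have $G_j^\ell=0$ for $j\ne i$ and
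$$
G_i^\ell=Y_i^\ell+S^{\ell+1}_{ii}H_i^\ell .
$$
By (12), this is almost surely nonzero. Hence the $G_i^\ell$ are linearly independent, and $\bar Q^\ell$ is positive definite. ∎

### 6.2 An exact representation at finite width

In Sections 6.2–6.4 both assumptions hold, and $n$ exceeds the number of samples.

Fix $\ell\ge2$ and write $W=W_0^\ell$. By (5), training accesses $W$ only through the products $Wa_i^{\ell-1}$ and $W^\top g_i^\ell$. Let $(e_i)$ and $(\tilde e_i)$ be the Gram–Schmidt orthonormalizations of $(a_i^{\ell-1})$ and $(g_i^\ell)$ with respect to $\langle\cdot,\cdot\rangle$. If a vector lies in the span of its predecessors, use a measurably chosen unit vector orthogonal to the previous basis vectors.

**Lemma 2 (Seeds).** *On an extension of the probability space there are vectors $\xi_i^\ell,\zeta_i^{\ell-1}\sim\mathcal N(0,I_n)$, for $2\le\ell\le L$, independent of each other and of $(W_0^1,v_0)$, such that*
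$$
\begin{aligned}
We_i&=\xi_i^\ell+\sum_{k\prec i}\big(\langle\zeta_k^{\ell-1},e_i\rangle-\langle\xi_i^\ell,\tilde e_k\rangle\big)\tilde e_k,\\
W^\top\tilde e_i&=\zeta_i^{\ell-1}+\sum_{k\preceq i}\big(\langle\xi_k^\ell,\tilde e_i\rangle-\langle\zeta_i^{\ell-1},e_k\rangle\big)e_k .
\end{aligned}\tag{13}
$$

*Proof.* Reveal $(W_0^1,v_0)$. Then reveal the products $We_i$ and $W^\top\tilde e_i$, for all layers, in the order in which training needs them. Each query vector is determined by the past.

Let $P$ and $\tilde P$ project onto the spans of the $e_k$ and the $\tilde e_k$ queried so far. Given the past, $WP$ and $\tilde PW$ are known. Moreover, $\tilde P^\perp WP^\perp$ has the law of $\tilde P^\perp W'P^\perp$ for a fresh copy $W'$, independently across layers. This is the conditioning lemma of [16, 17]. It follows by induction, since orthogonal components of an isotropic Gaussian are independent.

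For a new query $e_i$, the vector $\tilde P^\perp We_i$ is therefore conditionally $\mathcal N(0,\tilde P^\perp)$. Put $\xi_i^\ell=\tilde P^\perp We_i+\tilde P\xi'$, where $\xi'$ is a new independent standard Gaussian vector. Then $\xi_i^\ell$ is standard Gaussian and independent of the past, and
$$
We_i=\xi_i^\ell+\sum_{k\prec i}\big(\langle W^\top\tilde e_k,e_i\rangle-\langle\xi_i^\ell,\tilde e_k\rangle\big)\tilde e_k .
$$
By induction, $W^\top\tilde e_k-\zeta_k^{\ell-1}$ is a combination of vectors $e_m$ with $m\preceq k$, and these are orthogonal to $e_i$. This proves the first identity. The second is symmetric. ∎

Let $\omega_r$ collect the $r$th coordinates of all the seeds $\xi,\zeta$, of the columns of $W_0^1$, and of $v_0$. Then $\omega_1,\dots,\omega_n$ are i.i.d. standard Gaussian vectors of fixed dimension.

Let $\theta^n=(\theta_1^n,\dots,\theta_M^n)$ list the scalars
$$
f_i=\langle v_{t(i)},a_i^L\rangle,\qquad K_{ij}^\ell,\qquad Q_{ij}^\ell,\qquad\langle\zeta_k^\ell,a_i^\ell\rangle,\qquad\langle\xi_k^\ell,g_i^\ell\rangle .
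$$
Each is listed as soon as training has produced both of its factors. Seeds count as available from the start.

Let $C^\ell$ and $D^\ell$ be the lower triangular Cholesky factors of $K^\ell$ and $Q^\ell$. Thus $a_i^{\ell-1}=\sum_kC^{\ell-1}_{ik}e_k$ and $g_i^\ell=\sum_kD^\ell_{ik}\tilde e_k$. As long as the Gram matrices involved are positive definite, substituting (13) into (5) gives
$$
h_i^\ell=\sum_{k\le i}C_{ik}^{\ell-1}\xi_k^\ell+\sum_{j\prec i}\alpha_{ij}^\ell g_j^\ell,\qquad
u_i^{\ell-1}=\sum_{k\le i}D_{ik}^{\ell}\zeta_k^{\ell-1}+\sum_{j\preceq i}\beta_{ij}^{\ell-1}a_j^{\ell-1}.\tag{14}
$$
The coefficients in (4) and (14) are functions of previously listed entries of $\theta^n$. They are built from sums, products, Cholesky factors, their inverses, and the $\psi_j$.

These equations act coordinate by coordinate. Running them with a single vector $\omega$, and with coefficients computed from an arbitrary $\theta$, defines the *neuron variables with parameter $\theta$*. Let $F_m(\omega;\theta)$ be the product of the two neuron variables that defines the $m$th moment. It depends on $\theta$ only through $\theta_{<m}$, and
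$$
\theta_m^n=\mathbb P_nF_m(\,\cdot\,;\theta_{<m}^n).\tag{15}
$$

Now realize SE with $Z^\ell=\bar C^{\ell-1}\xi^\ell$ and $Y^{\ell-1}=\bar D^\ell\zeta^{\ell-1}$ for $\ell\ge2$, where $\bar C,\bar D$ are the Cholesky factors of $\bar K,\bar Q$. Let $\bar\theta$ be the corresponding list of expectations. By Proposition 1 and Assumption 2, there is a closed box $\mathcal U$ centered at $\bar\theta$ on which all coefficients are $C^1$, the Gram matrices in (14) are positive definite, and all $\chi_j$ are nonzero.

**Lemma 3.** *The neuron variables with parameter $\bar\theta$ are the SE variables. In particular, $\bar\theta_m=\mathbb EF_m(\omega;\bar\theta_{<m})$.*

*Proof.* We evaluate $\alpha$ and $\beta$ at $\bar\theta$. Let $\mathsf E=(\bar C^{\ell-1})^{-1}A^{\ell-1}$ and $\tilde{\mathsf E}=(\bar D^\ell)^{-1}G^\ell$. A seed is independent of all SE variables defined before its first use. Hence
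$$
\mathbb E[\xi_m^\ell\tilde{\mathsf E}_k]=0\quad(k\prec m),\qquad\mathbb E[\zeta_k^{\ell-1}\mathsf E_m]=0\quad(m\preceq k).
$$
By (13), the coefficient of $\tilde e_k$ in $Wa_i^{\ell-1}$, evaluated at $\bar\theta$, is therefore
$$
\sum_{m:\,k\prec m}\bar C^{\ell-1}_{im}\,\mathbb E[\zeta_k^{\ell-1}\mathsf E_m]=\mathbb E[\zeta_k^{\ell-1}A_i^{\ell-1}].
$$
Restrict all vectors and matrices to indices $\prec i$. Since $\bar D^\ell(\bar D^\ell)^\top=\bar Q^\ell$, equation (7) gives
$$
\sum_{k\prec i}\mathbb E[\zeta_k^{\ell-1}A_i^{\ell-1}]\,\tilde{\mathsf E}_k=\mathbb E[A_i^{\ell-1}Y^{\ell-1}]^\top(\bar Q^\ell)^{-1}G^\ell=\sum_{j\prec i}R_{ij}^{\ell-1}G_j^\ell .
$$
Thus $\alpha_{ij}^\ell=R_{ij}^{\ell-1}+\bar\chi_j\bar K_{ij}^{\ell-1}$, as in (6). In the same way, the coefficient of $e_k$ in $W^\top g_i^\ell$ is $\mathbb E[\xi_k^\ell G_i^\ell]$, and (9) gives (8). ∎

### 6.3 Smoothness of the expected moments

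The function $F_m(\omega;\theta)$ jumps across surfaces that move with $\theta$. We remove this motion by a change of variables, a discrete analogue of Girsanov's theorem.

**Lemma 4.** *Uniformly in $\theta\in\mathcal U$, every neuron variable is bounded by $C|\omega|$. For almost every $\omega$, every neuron variable is continuous in $\theta$ at $\bar\theta$. The function $\mu_m(\theta)=\mathbb EF_m(\omega;\theta)$ is $C^1$ on $\mathcal U$.*

*Proof.* The bound follows by induction from (4) and (14), since $|A|\le|H|$ and $|G|\le|U|$. By Proposition 1 and Lemma 3, almost surely no preactivation vanishes at $\bar\theta$. The gates are then locally constant in $\theta$, which gives continuity.

For the last claim, consider the layer $\ell$ to which $F_m$ belongs. We replace the Gaussian coordinates of this layer, still denoted by $\omega$, with the *state*
$$
s=\begin{cases}\big(w,\ (\chi_jU_j)_j\big),&\ell=1,\\ \big((H_i)_i,\ (U_j)_j\big),&1<\ell<L,\\ \big(V,\ (H_i)_i\big),&\ell=L.\end{cases}
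$$
List the coordinates in the order in which they are computed. By (14), the map $\omega\mapsto s$ is triangular. Its diagonal entries have the form $1$, $C_{ii}$, $D_{jj}$ or $\chi_jD_{jj}$, and are nonzero on $\mathcal U$.

In each case, the preactivations are functions of $s$ that do not depend on $\theta$. For $\ell>1$ they are coordinates of $s$. For $\ell=1$ they are determined by
$$
H_i=w\cdot x_i+\sum_{j\prec i}(x_i\cdot x_j)\,\mathbf 1\{H_j>0\}\,(\chi_jU_j).
$$
Let $\Lambda(s)$ list the coordinates of $s$, the $H_i$, the $\phi(H_i)$, and the products of each of these with each gate. Then $\Lambda$ does not depend on $\theta$, and $|\Lambda(s)|\le C|s|$.

Every variable $H,A,U,G$ is a linear combination of entries of $\Lambda(s)$ with coefficients that are $C^1$ in $\theta$. For $\ell=L$ this uses (4). Solving (14) for the seeds shows that also $\omega=N(\theta)\Lambda(s)$, with $N$ of class $C^1$. Therefore
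$$
\mu_m(\theta)=\kappa(\theta)\int\big(b_1(\theta)\cdot\Lambda(s)\big)\big(b_2(\theta)\cdot\Lambda(s)\big)\,e^{-|N(\theta)\Lambda(s)|^2/2}\,ds ,
$$
where $\kappa,b_1,b_2$ are $C^1$. The first claim gives $|s|\le C|N(\theta)\Lambda(s)|$. So the integrand and its $\theta$-gradient are bounded by $C(1+|s|^4)e^{-c|s|^2}$, uniformly on $\mathcal U$. Dominated convergence finishes the proof. ∎

### 6.4 Proof of Theorem 3

**Tail bound.** The function $F_m$ is semialgebraic jointly in $\omega$ and the coefficients of (4) and (14), and $|F_m|\le C|\omega|^2$. By Proposition 2 in Appendix B, the quantity
$$
\mathcal D_n=\max_m\,\sup_{\theta\in\mathcal U}\big|\mathbb P_nF_m(\cdot\,;\theta)-\mu_m(\theta)\big|
$$
satisfies $\mathbb P(\sqrt n\,\mathcal D_n>z)\le Ce^{-cz}$.

Suppose that $\theta^n_{<m}$ lies in the corresponding projection of $\mathcal U$. Then (15) and Lemmas 3 and 4 give
$$
|\theta_m^n-\bar\theta_m|\le\mathcal D_n+C|\theta^n_{<m}-\bar\theta_{<m}|.
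$$
By induction on $m$, there is $c_0>0$ such that $\mathcal D_n\le c_0$ implies $\theta^n\in\mathcal U$ and $|\theta^n-\bar\theta|\le C\mathcal D_n$. Since $\Delta_n$ is a subvector of $\theta^n-\bar\theta$, the tail bound follows. The finitely many small $n$ are absorbed into $C$.

**Gaussian limit.** Let $F=(F_1,\dots,F_M)$, and let $\Gamma$ be the Jacobian of $\mu=(\mu_1,\dots,\mu_M)$ at $\bar\theta$. This matrix is strictly lower triangular. By Lemma 4 and dominated convergence, $\theta\mapsto F(\cdot\,;\theta)$ is continuous into $L^2$ at $\bar\theta$. Proposition 2(ii), the tail bound and (15) give
$$
\sqrt n(\theta^n-\bar\theta)=\sqrt n\big(\mathbb P_nF(\cdot\,;\bar\theta)-\bar\theta\big)+\Gamma\sqrt n(\theta^n-\bar\theta)+o_{\mathbb P}(1).
$$
The ordinary central limit theorem now yields
$$
\sqrt n(\theta^n-\bar\theta)\ \Rightarrow\ \mathcal N\Big(0,\ \operatorname{Cov}\big((I-\Gamma)^{-1}F(\omega;\bar\theta)\big)\Big).
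$$

**Positive variance.** Fix a sample $i$. Stopping at step $t(i)$ with test batch $\{i\}$ does not change $f_i$, so assume $B_T=\{i\}$. Put $V_T=V+\sum_{j\prec i}\bar\chi_jA_j^L$. By (12), $V_T\ne0$ almost surely.

The coordinate of $(I-\Gamma)^{-1}F$ belonging to $f_i$ equals $V_T\phi(H_i^L)$ plus a linear combination of those $F_m$ whose moments enter the coefficients. Among the latter, only the products $\xi_i^LG_k^L$ involve the seed $\xi_i^L$. With all other seeds fixed, this coordinate therefore has the form
$$
V_T\,\phi\big(\bar C^{L-1}_{ii}\xi_i^L+b\big)+b'\xi_i^L+b'' .
$$
Since $\bar C^{L-1}_{ii}>0$, it has a kink as a function of $\xi_i^L$. It is not constant, so its variance is positive. ∎

**Convergence of the neuron laws.** We record one more consequence. By Borel–Cantelli, $\theta^n\to\bar\theta$ almost surely. Let $X(\omega;\theta)$ be the vector of neuron variables of layer $\ell$. For every small $r>0$, almost surely,
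$$
\limsup_n\,\mathbb P_n|X(\cdot\,;\theta^n)-X(\cdot\,;\bar\theta)|^2\le\mathbb E\sup_{|\theta-\bar\theta|\le r}|X(\omega;\theta)-X(\omega;\bar\theta)|^2 .
$$
Here the strong law holds under any coupling of the widths, because all fourth moments are finite. By Lemma 4, the right side tends to zero as $r\downarrow0$. The empirical law of the i.i.d. vectors $X(\omega_1;\bar\theta),\dots,X(\omega_n;\bar\theta)$ converges weakly to $\nu^\ell$, together with its second moment. Hence, under Assumptions 1 and 2,
$$
\mathcal W_2(\nu_n^\ell,\nu^\ell)\to0\quad\text{almost surely.}\tag{16}
$$

### 6.5 Proof of Theorem 2

From now on only Assumption 1 is in force.

**Lemma 5 (Stability).** *For all $\varepsilon,M_0>0$ there is $\delta>0$ with the following property, for every width and every $\Theta_0$ with $\|\Theta_0\|\le M_0$. If some $\delta$-run from $\Theta_0$ is $\delta$-accurate, then every $\delta$-run from $\Theta_0$ is $\varepsilon$-accurate.*

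*Proof.* Take any sequence $\delta\to0$, with arbitrary widths and initial weights of norm at most $M_0$. For each term take two $\delta$-runs, the first of which is $\delta$-accurate. Mark the second with primes. It suffices to show that their outputs differ by $o(1)$, and that the vectors in Definition 3 differ by $o(1)$ in $|\cdot|_n$. We prove this by induction on $t$, together with $\|\Theta_t\|=O(1)$ and $\|\Theta_t-\Theta_t'\|=o(1)$.

In the forward pass, $|a-a'|_n\le|h-h'|_n+2\delta$. So all forward vectors are bounded, and they and the outputs differ by $o(1)$. The first run is accurate and $\psi_j$ is continuous, so both $\chi_j$ and $\chi_j'$ tend to $\bar\chi_j$.

All backward vectors are bounded, since the gates lie in $[0,1]$. Also $\|ga^\top/n\|_{\rm op}=|g|_n|a|_n$. Idle samples therefore contribute $o(1)$ to either update.

For a non-idle sample, descend through the layers, starting from $|v_t-v_t'|_n=o(1)$. Suppose that $|u-u'|_n=o(1)$ in some layer. Writing $\gamma,\gamma'$ for the gates of the two runs,
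$$
|g-g'|_n\le|u-u'|_n+\big|(\gamma(h)-\gamma'(h'))\,u\big|_n .
$$
Fix $r>0$, and let $\mathcal B$ be the set of neurons with $|h|\le2r$ or $|h-h'|>r$. Once $\delta<r$, the gates differ by at most $2\delta$ outside $\mathcal B$. By accuracy and Markov's inequality,
$$
\limsup|\mathcal B|/n\le\mathbb P(|H|\le2r),
$$
and by Proposition 1 this tends to zero as $r\downarrow0$. The empirical laws of $u$ converge in $\mathcal W_2$, so $u^2$ is uniformly integrable under them. Hence $\limsup|u\mathbf 1_{\mathcal B}|_n\to0$ as $r\downarrow0$, and $|g-g'|_n=o(1)$.

Multiplication by $(W_t^\ell)^\top$ passes this estimate to the layer below. Finally, (3) gives $\|\Theta_{t+1}\|=O(1)$ and $\|\Theta_{t+1}-\Theta'_{t+1}\|=o(1)$. ∎

*Proof of Theorem 2.* SE is well defined by Proposition 1. By standard operator norm bounds, there is a deterministic $M_0$ such that $\|\Theta_0\|\le M_0$ for all large $n$, almost surely. Take $\delta$ from Lemma 5.

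Consider the *frozen run*: exact ReLU training with each $\chi_j$ replaced by the constant $\bar\chi_j$. Idle samples do not affect its weights. With them removed, it satisfies Assumption 2 with constant functions $\psi_j$, and it has the same SE. So (16) applies to it.

For each $t$, apply Theorem 3 to the frozen run stopped at step $t$, with all of $B_t$ as the test batch. By Borel–Cantelli, $f_i\to\bar f_i$ almost surely for every sample, including the idle ones. In particular, $\psi_j(f_j)\to\bar\chi_j$ for the original functions $\psi_j$.

Thus, for all large $n$, the frozen run is a $\delta$-accurate $\delta$-run. Lemma 5 completes the proof. ∎

### 6.6 Proofs of the corollaries

*Proof of Corollary 1.* If $\|\Theta_0\|\le M_0$, induction on (3) bounds all outputs by a deterministic constant, uniformly over $\eta\in E$. Fix $\eta$ and $\varepsilon$, and take $\delta$ from Theorem 2. Then $\eta$ has a deterministic neighborhood such that training at any $\eta'$ in it is a $\delta$-run for learning rate $\eta$.

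Almost surely, for large $n$, we therefore have $|f_i(\eta')-\bar f_i(\eta)|\le\varepsilon$ throughout this neighborhood. Letting $n\to\infty$ at a fixed $\eta'$ gives $|\bar f_i(\eta')-\bar f_i(\eta)|\le\varepsilon$, which proves continuity. A finite cover of $E$ gives uniform convergence. The statement about minimizers follows from these two facts. ∎

*Proof of Corollary 2.* The bound $\|\Theta_0\|\le M_0$ still holds eventually, after enlarging $M_0$. Take $\delta$ from Lemma 5, which is deterministic. Consider the run with frozen coefficients $\bar\chi_j$, activation $\phi_\lambda(h)=\lambda^{-1}\log(1+e^{\lambda h})$, and gate $\phi_\lambda'$.

Let $\varepsilon'>0$, and apply Theorem 2 with the constant functions $\psi_j\equiv\bar\chi_j$. For large $\lambda$, this run is eventually $\varepsilon'$-accurate under Gaussian weights. By Proposition 3, it is eventually $2\varepsilon'$-accurate under the non-Gaussian weights.

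For small $\varepsilon'$ and large $\lambda$, it is thus a $\delta$-accurate $\delta$-run for the original functions $\psi_j$. Now apply Lemma 5. ∎

## 7 Conclusion

We proved that the μP limit holds for ReLU networks with at least two hidden layers, at every learning rate, and that it can fail with one hidden layer. In deep networks the discontinuous gate adds surface terms to the Onsager coefficients. When no sample is idle, the outputs still have Gaussian fluctuations of order $n^{-1/2}$.

Two questions remain open here. One is the limit in which the number of steps grows with the width, including gradient flow, which would need a quantitative form of Proposition 1. The other is the extension to optimizers such as Adam and sign descent, whose updates are not of finite rank.

## Appendix A: Proof of Theorem 1

Write the initial weights of a neuron as $(w,w',v)$, where $w$ and $w'$ are its first and second input weights. Put $s=w+v$. All limits below are in probability. An expression is *negligible* if it is at most $o_{\mathbb P}(1)(|w|+|w'|+|v|)$, uniformly over neurons.

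**Step 0.** We have $\chi_0=1-\mathbb P_n[vw_+]\to1$. A neuron with $w>0$ acquires first weight $p=w+\chi_0v$ and output weight $v+\chi_0w$. Let $\mathcal C_n=\{w>0,\ p>0\}$. The fraction of neurons in $\mathcal C_n$ tends to $\mathbb P(w>0,s>0)=3/8$.

A neuron outside $\mathcal C_n$ has a non-positive first weight. That weight never changes again, so the neuron never again contributes to the output at $\mathbf e_1$.

**Step 1.** Put $q_c=(v+cw)(w+cv)_+\mathbf 1\{w>0\}$, so that $f_1=\mathbb P_nq_{\chi_0}$. In polar coordinates,
$$
\mathbb Eq_1=\frac2\pi\int_{-\pi/2}^{\pi/4}\cos^2\vartheta\,d\vartheta=\frac34+\frac1{2\pi}.
$$
The map $c\mapsto q_c$ is locally Lipschitz with constant $C(w^2+v^2)$, and is almost surely differentiable at $c=1$. The law of large numbers and dominated convergence give
$$
f_1=\mathbb P_nq_1+(\chi_0-1)\big(\mathbb E\,\partial_cq_c|_{c=1}+o_{\mathbb P}(1)\big).
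$$
Hence $\chi_1\to-1$. Up to $o_{\mathbb P}(1)$, the vector $\sqrt n(\chi_0-1,\chi_1+1)$ is an invertible linear image of $\sqrt n(\mathbb P_n-\mathbb E)(vw_+,q_1)$.

No nontrivial combination of $vw_+$ and $q_1$ is constant. Indeed, $q_1$ is not constant, and it vanishes on $\{w>0,s<0\}$, where $vw_+$ is not constant. So $\sqrt n(\chi_0-1,\chi_1+1)$ has a non-degenerate centered Gaussian limit. Both of the events
$$
E_+=\{0<\chi_0<1,\ -\chi_0<\chi_1<0\},\qquad E_-=\{\chi_0>1,\ \chi_1<-\chi_0\}
$$
therefore have positive limiting probability.

After this step, a neuron in $\mathcal C_n$ has first weight
$$
p_2=p+\chi_1(v+\chi_0w)=\Big(1+\frac{\chi_1}{\chi_0}\Big)p+\chi_1\Big(\chi_0-\frac1{\chi_0}\Big)w
$$
and output weight $(1+\chi_0\chi_1)v+(\chi_0+\chi_1)w$. Both are negligible. On $E_+$, we have $p_2>0$ for every neuron in $\mathcal C_n$. On $E_-$, we have $p_2<0$ for every such neuron.

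**Step 2.** The input is $\mathbf e_2$, and
$$
f_2\to\mathbb E[w'_+]\;\mathbb E\big[v\mathbf 1\{w<0\}+s\mathbf 1\{w>0,s<0\}\big]=\frac1{\sqrt{2\pi}}\cdot\frac{1/\sqrt2-1}{2\sqrt\pi}=\frac{1-\sqrt2}{4\pi}.
$$
Thus $\chi_2\to1$. The first weights do not change. On $\mathcal C_n$, the output weight becomes $w'_+$ up to a negligible term.

**Step 3.** Since $p_2$ is negligible, $f_3\to0$ and $\chi_3\to1$.

On $E_-$, every gate at $\mathbf e_1$ is closed. No weight changes, and $f_4=0$.

On $E_+$, every gate in $\mathcal C_n$ is open. After the update, the first weight and the output weight of each such neuron both equal $w'_+$, up to negligible terms. Hence on $E_+$,
$$
f_4=\tfrac38\,\mathbb E[(w'_+)^2]+o_{\mathbb P}(1)=\tfrac3{16}+o_{\mathbb P}(1).\qquad∎
$$

## Appendix B: Some Useful Results

**Proposition 2 (Empirical processes).** *Let $\omega_1,\dots,\omega_n$ be i.i.d. standard Gaussian vectors of fixed dimension. Let $F(\omega;c)$ be semialgebraic in $(\omega,c)$, with $|F(\omega;c)|\le C|\omega|^2$ for all $c$ in a compact set $\mathcal K$. Put $\mathbb G_n(c)=\sqrt n(\mathbb P_n-\mathbb E)F(\cdot\,;c)$.*

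*(i) There are $C',c'>0$ such that $\mathbb P(\sup_{c\in\mathcal K}|\mathbb G_n(c)|>z)\le C'e^{-c'z}$ for all $n$ and all $z\ge0$.*

*(ii) Let $c_n\in\mathcal K$ be random and $c_*\in\mathcal K$ be fixed. If $\|F(\cdot\,;c_n)-F(\cdot\,;c_*)\|_{L^2}\to0$ in probability, then $\mathbb G_n(c_n)-\mathbb G_n(c_*)\to0$ in probability.*

*Proof.* The subgraphs form a semialgebraic family, so they have finite VC dimension [20]. The class therefore has a finite uniform entropy integral [21, Theorem 2.6.7]. Its envelope is sub-exponential. Theorems 2.14.1 and 2.14.5 of [21] bound the mean, and then the sub-exponential norm, of the supremum uniformly in $n$. This gives (i). The class is Donsker by [21, Theorem 2.5.2], so (ii) is [22, Lemma 19.24]. ∎

The last result is the special case that we need of the non-Gaussian master theorem of Golikov and Yang [11].

**Proposition 3 ([11]).** *Run (1)–(3) with constant coefficients $\chi_j$. Let the activation and the gate be $C^\infty$, with polynomially bounded derivatives of every order. Let $W_0^1$ and $v_0$ be Gaussian, and let the hidden matrices be as in Corollary 2. Then the average over neurons of any smooth test function of the vectors $h,a,u,g,v_t$, with polynomially bounded derivatives of every order, converges almost surely to a deterministic limit. This limit is the same as for Gaussian hidden matrices.*

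In particular, the outputs have the same limits, and the laws $\nu_n^\ell$ have the same limits in $\mathcal W_2$.
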